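# CHARACTERIZATIONS OF STABLE GLOBAL ERROR BOUNDS FOR PIECEWISE LINEAR CONIC INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a piecewise linear, possibly nonconvex, inequality between Banach spaces, ordered by a closed convex cone whose interior may be empty. We give a necessary and sufficient condition for its small linear, affine or Lipschitz perturbations to have global error bounds with a common constant, and we determine the limit of the best such constant. For polyhedral cones with nonempty interior, we also characterize when every small affine perturbation has a global error bound whose constant may depend on the perturbation.

**Keywords.** Conic inequality; Global error bound; Piecewise linear function; Slater condition; Stability.

## 1. Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $\mathscr L(X,Y)$ is the space of bounded linear operators between them, and $K\ne Y$ is a closed convex cone in $Y$. We write $y\le_K z$ if $z-y\in K$, and $y<_Kz$ if $z-y\in\operatorname{int}K$. For $F:X\to Y$, put $S(F):=F^{-1}(-K)$, and let $\kappa(F)$ be the infimum of all $\kappa>0$ such that
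$$d(x,S(F))\le\kappa\, d(F(x),-K)\quad\forall x\in X .$$
Our conventions are $\inf\emptyset=1/0=+\infty$ and $1/(+\infty)=0$. The inequality $F(x)\le_K0$ has a *global error bound* if $\kappa(F)<+\infty$. Hoffman [1] proved that every solvable finite linear system has one. Luo and Tseng [2] determined when its constant stays bounded under perturbation.

**Theorem 1.1** ([2]). *Let $X=\mathbb R^m$, $Y=\mathbb R^n$, $K=\mathbb R^n_+$ and $(T,b)\in\mathscr L(X,Y)\times Y$. The function $(T',b')\mapsto\kappa(T'-b')$ is bounded near $(T,b)$ exactly when $Tx<_K0$ has a solution, or $Tx<_Kb$ has a solution and $S(T-b)$ is bounded.*

Zheng and Ng [3] treated linear inequalities in Banach spaces for cones with nonempty interior. Further criteria for linear and convex systems appear in [4, 5, 6]. Related perturbation results concern scalar lower semicontinuous inequalities [7], subsmooth conic inequalities [8], and metric regularity at infinity [9].

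Write $\overline{1m}:=\{1,\dots,m\}$. In this paper $f:X\to Y$ is *piecewise linear*: there are nonempty convex polyhedra $P_i$ and pairs $(T_i,b_i)\in\mathscr L(X,Y)\times Y$ with
$$X=\bigcup_{i=1}^mP_i,\qquad f(x)=T_ix-b_i\quad(x\in P_i,\ i\in\overline{1m}).\tag{1.1}$$
We study the inequality
$$\text{(PLCIE)}\qquad f(x)\le_K0$$
and its perturbations, in particular $f_{Tb}:=f+T-b$. Global error bounds for a single piecewise linear system were analyzed by Gowda [10], Zheng and Ng [11], and Dolgopolik [12].

The closest work is that of Yang and Zheng [13]. Let $P_i^\infty$ be the recession cone of $P_i$, let $B_X,B_Y$ be the closed unit balls, and set
$$\gamma_i:=\sup\{r\ge0:\ T_ih+rB_Y\subset-K\text{ for some }h\in P_i^\infty\cap B_X\}.$$
Their main result [13, Theorem 3.1] gives $\kappa(f_{Tb})\le1/(\min_i\gamma_i-\|T\|)$ whenever $\|T\|<\min_i\gamma_i$. They also prove stability when $S(f)$ is bounded and every $P_i$ contains a strict solution [13, Theorem 3.2]. Both conditions are only sufficient. Both force $K$ to have interior points and every piece to meet $S(f)$.

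We replace these conditions by necessary and sufficient ones.

- Theorem 3.2, our main result, is the full counterpart of Theorem 1.1 for (PLCIE). Stability holds exactly when the inequality is solvable and each of finitely many cells satisfies one of three conditions. It needs no convexity of $f$, no interior of $K$ and no boundedness of $S(f)$.
- Theorem 3.1 gives the exact limit of the best common constant. Theorem 3.3 gives the optimal form of [13, Theorem 3.1].
- Theorem 4.1 assumes that $K$ is polyhedral with nonempty interior. It characterizes the weaker property that each small affine perturbation has some global error bound. A sufficient condition for this, with $f$ $K$-convex, is [13, Theorem 4.3].

## 2. Preliminaries

Let $K^+:=\{y^*\in Y^*:\langle y^*,k\rangle\ge0\ \forall k\in K\}$, let $K_1^+$ be the set of its unit vectors, and put $\rho(y):=d(y,-K)$. The function $\rho$ is the support function of $K^+\cap B_{Y^*}$. Consequently,
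$$\rho(y)>0,\ y^*\in\partial\rho(y)\ \Longrightarrow\ y^*\in K_1^+,\ \langle y^*,y\rangle=\rho(y).\tag{2.1}$$
We denote the Lipschitz constant of $g$ by $\operatorname{lip}(g)$. Restricting $f$ to segments shows that $\operatorname{lip}(f)\le L:=\max_i\|T_i\|$.

Choose $(a_j^*,r_j)\in X^*\times\mathbb R$ $(j\in\overline{1p})$ and sets $J_i\subset\overline{1p}$ such that
$$P_i=\{x:\langle a_j^*,x\rangle\le r_j\ \ \forall j\in J_i\}.$$
A *cell* is a maximal nonempty set on which each function $\langle a_j^*,\cdot\rangle-r_j$ has a constant sign in $\{-,0,+\}$. The cells form a finite partition of $X$ into convex sets. A cell that meets $P_i$ is contained in it.

For a cell $\Sigma$, let $I(\Sigma):=\{i:\Sigma\subset P_i\}$. For $i\in I(\Sigma)$, the tangent cone to $P_i$ is the same at all points of $\Sigma$, namely
$$C_i(\Sigma):=\{h:\langle a_j^*,h\rangle\le0\text{ for all }j\in J_i\text{ with }\langle a_j^*,\cdot\rangle=r_j\text{ on }\Sigma\}.$$
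These cones cover $X$. The formula $f'_\Sigma(h):=T_ih$ for $h\in C_i(\Sigma)$ defines the directional derivative of $f$ at each $x\in\Sigma$, and
$$f(x+h)=f(x)+f'_\Sigma(h)\quad\text{for all }h\text{ sufficiently near }0.\tag{2.2}$$
Our criteria use the convex cone and the nonnegative function
$$D_\Sigma:=K+\sum_{i\in I(\Sigma)}T_i(C_i(\Sigma)),\qquad s_\Sigma(y^*):=\sup_{h\in B_X}\langle-y^*,f'_\Sigma(h)\rangle .$$
The function $s_\Sigma$ is $L$-Lipschitz. If $x,x'\in\Sigma$, then $\pm(x-x')\in C_i(\Sigma)$ for $i\in I(\Sigma)$. Hence
$$f(x)-f(x')\in D_\Sigma,\qquad|\langle y^*,f(x)-f(x')\rangle|\le s_\Sigma(y^*)\|x-x'\|.\tag{2.3}$$

Besides Ekeland's variational principle, we use the following known results.

**(H)** (Hoffman [1]) For a solvable finite system of continuous linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation. The Banach space case follows by factoring out the common kernel of the functionals.

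**(R)** (Robinson [14]) Let $F:Z\rightrightarrows Y$ have closed convex graph, where $Z$ is a Banach space. Then $0\in\operatorname{int}F(Z)$ if and only if $0\in\operatorname{int}\operatorname{cl}F(\lambda B_Z)$ for some $\lambda>0$.

**(BR)** (Brøndsted and Rockafellar [15], applied to the indicator of $K$) Let $y^*\in K^+$, $k_0\in K$ and $\alpha,\beta>0$ satisfy $\langle y^*,k_0\rangle\le\alpha\beta$. Then there are $z^*\in K^+$ and $k\in K$ with $\langle z^*,k\rangle=0$, $\|z^*-y^*\|\le\alpha$ and $\|k-k_0\|\le\beta$.

**(F)** ([16, Theorem 8.15]) Suppose a finite convex function $\Phi$ on a finite-dimensional space attains its minimum over a closed set $G$ at $z$. Then some element of $-\partial\Phi(z)$ is a limit of Fréchet normals to $G$ at points tending to $z$.

**Lemma 2.1.** *Let $\Sigma$ be a cell and $y\in Y$. Then $-y\in\operatorname{int}D_\Sigma$ if and only if there are $\lambda,c>0$ such that*
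$$\lambda s_\Sigma(y^*)-\langle y^*,y\rangle\ge c\quad\forall y^*\in K_1^+.\tag{2.4}$$
*In particular, $D_\Sigma=Y$ if and only if $\inf_{K_1^+}s_\Sigma>0$.*

*Proof.* Give $Z:=X^{I(\Sigma)}$ the maximum norm. Let $F((h_i)):=y+\sum_iT_ih_i+K$ on $\prod_iC_i(\Sigma)$, and let $F$ be empty elsewhere. Its graph is closed and convex, and $F(Z)=y+D_\Sigma$. By (R) and the separation theorem, $-y\in\operatorname{int}D_\Sigma$ exactly when there are $\lambda,c>0$ with
$$\sup\{\langle-y^*,v\rangle:v\in F(\lambda B_Z)\}\ge c\quad\text{whenever }\|y^*\|=1.$$
This supremum is infinite if $y^*\notin K^+$. Otherwise it lies between $\lambda s_\Sigma(y^*)-\langle y^*,y\rangle$ and $m\lambda s_\Sigma(y^*)-\langle y^*,y\rangle$. This proves the equivalence. The last assertion is the case $y=0$. $\square$

## 3. General Case

For $g:X\to Y$, write $\varphi_g(x):=\rho(f(x)+g(x))$. The next lemma starts with the usual Ekeland argument (cf. [4, 17]). Since the nonconvexity of $f$ is confined to finitely many variables, it then produces one multiplier for all adjacent pieces, with no assumption on the geometry of the spaces.

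**Lemma 3.1.** *Let $g:X\to Y$ be Lipschitz, let $r>0$, and suppose $d(x,S(f+g))>\varphi_g(x)/r$. Then there are a cell $\Sigma$, a point $\bar x\in\operatorname{cl}\Sigma$, and functionals $y^*\in K_1^+$ and $x^*\in X^*$ with $\|x^*\|\le r+\operatorname{lip}(g)$, such that*
$$\|\bar x-x\|\le\varphi_g(x)/r,\qquad0<\langle y^*,f(\bar x)+g(\bar x)\rangle=\varphi_g(\bar x)\le\varphi_g(x),\tag{3.1}$$
$$\langle x^*,h\rangle\le\langle y^*,f'_\Sigma(h)\rangle\quad\forall h\in X.\tag{3.2}$$
*In particular, $s_\Sigma(y^*)\le r+\operatorname{lip}(g)$.*

*Proof.* Ekeland's principle gives a point $\bar x$ that minimizes $\varphi_g+r\|\cdot-\bar x\|$ and satisfies $\varphi_g(\bar x)+r\|\bar x-x\|\le\varphi_g(x)$. Since $\|\bar x-x\|<d(x,S(f+g))$, we have $\varphi_g(\bar x)>0$.

Put $\bar y:=f(\bar x)+g(\bar x)$ and $\mu:=r+\operatorname{lip}(g)$, and let $\phi$ be the directional derivative of $f$ at $\bar x$. By (2.2),
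$$\rho(\bar y)\le\rho(\bar y+\phi(h))+\mu\|h\|\tag{3.3}$$
for small $h$. The right side is convex along each ray from $0$, so (3.3) holds for all $h$.

Let $N:=\bigcap_j\ker a_j^*$. Write $X=N\oplus E$ with $\dim E<\infty$, and put $W:=\sum_iT_i(E)$. Each tangent cone $C_i$ is invariant under translation by $N$. Thus $\phi$ is linear on $N$, and $\phi(n+h)=\phi(n)+\phi(h)$ for $n\in N$ and $h\in X$. The function
$$\Phi(e,w):=\inf_{n\in N}\{\rho(\bar y+\phi(n)+w)+\mu\|n+e\|\}$$
is finite and convex on the finite-dimensional space $E\times W$. By (3.3), $\Phi(0,0)=\rho(\bar y)$, and $(0,0)$ minimizes $\Phi$ over the closed set $G:=\{(e,\phi(e)):e\in E\}$.

For $e_0\in E$, one cell $\Sigma$ contains $\bar x+te_0$ for all small $t>0$, and so $\bar x\in\operatorname{cl}\Sigma$. Apply (2.2) at $\bar x$ and at $\bar x+te_0$. By homogeneity,
$$\phi(e_0+h)=\phi(e_0)+f'_\Sigma(h)\quad\text{for small }h\in X.$$
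It follows that $f'_\Sigma(n+e)=\phi(n)+f'_\Sigma(e)$ for $n\in N$ and $e\in E$. It also follows that the Fréchet normal cone to $G$ at $(e_0,\phi(e_0))$ is the polar of $\{(e,f'_\Sigma(e)):e\in E\}$.

These polars are closed and finite in number. Hence (F) gives one such cell $\Sigma$ and a pair $(e^*,w^*)\in\partial\Phi(0,0)$ with
$$\langle e^*,e\rangle+\langle w^*,f'_\Sigma(e)\rangle\ge0\quad\forall e\in E.\tag{3.4}$$
The functional $(0,e^*,w^*)$ is then a subgradient at the origin of the continuous convex function
$$(n,e,w)\mapsto\rho(\bar y+\phi(n)+w)+\mu\|n+e\|.$$
The convex sum and chain rules yield $y^*\in\partial\rho(\bar y)$ and $x^*\in\mu B_{X^*}$ such that
$$\langle y^*,\phi(n)+w\rangle-\langle x^*,n+e\rangle=\langle e^*,e\rangle+\langle w^*,w\rangle$$
on $N\times E\times W$. Taking $w=f'_\Sigma(e)$ and using (3.4) gives (3.2). Finally, (2.1) gives $y^*\in K_1^+$ and the equality in (3.1). $\square$

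Fix $\theta\in\{0,1\}$ and put $\omega(x):=\theta+\|x\|$. For $\delta>0$, let
$$\mathscr G_\theta(\delta):=\{g:X\to Y:\ \operatorname{lip}(g)\le\delta,\ \|g(0)\|\le\theta\delta\}.$$
Let $\mathscr A_\theta(\delta)$ consist of the maps in $\mathscr G_\theta(\delta)$ of the form $\ell(\cdot)v$, where $\ell$ is a continuous real affine function and $v\in Y$. The class of all $T-b$ with $\|T\|\le\delta$ and $\|b\|\le\theta\delta$ lies between these two classes. Thus $\theta=1$ corresponds to the stability in Theorem 1.1, and $\theta=0$ to the stability under linear perturbations defined in [13, Section 1].

Call $(\Sigma,x,y^*)$ *$\varepsilon$-active* if $\Sigma$ is a cell, $x\in\Sigma$, $y^*\in K_1^+$, and
$$\rho(f(x))<\varepsilon\omega(x),\qquad\langle y^*,f(x)\rangle>-\varepsilon\omega(x).$$
Define
$$\sigma_\theta(\varepsilon):=\inf\{s_\Sigma(y^*):(\Sigma,x,y^*)\text{ is }\varepsilon\text{-active}\},\qquad\sigma_\theta:=\lim_{\varepsilon\downarrow0}\sigma_\theta(\varepsilon).$$
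The idea of comparing function values with $\|x\|$ occurs, for scalar convex inequalities, in the asymptotic conditions of [5, 6].

**Theorem 3.1.** *For $\theta\in\{0,1\}$,*
$$\lim_{\delta\downarrow0}\ \sup_{g\in\mathscr A_\theta(\delta)}\kappa(f+g)=\lim_{\delta\downarrow0}\ \sup_{g\in\mathscr G_\theta(\delta)}\kappa(f+g)=\max\Big\{\kappa(f),\frac1{\sigma_\theta}\Big\}.\tag{3.5}$$
*This value is finite if and only if $S(f)\ne\emptyset$ and $\sigma_\theta>0$.*

*Proof. Step 1: the lower bound.* Suppose $\kappa(f+g)<\kappa<+\infty$ for all $g\in\mathscr A_\theta(\delta)$. Then $\kappa(f)<\kappa$. We show that $\sigma_\theta\ge1/\kappa$.

Take $\varepsilon>0$ with $\alpha:=2\sqrt\varepsilon<\min\{1,\delta,1/\kappa\}$, and let $(\Sigma,x,y^*)$ be $\varepsilon$-active. Then $\omega(x)>0$. Choose $k_0\in K$ with $\|f(x)+k_0\|<\varepsilon\omega(x)$, so that $\langle y^*,k_0\rangle<2\varepsilon\omega(x)$. By (BR) with $\beta=\sqrt\varepsilon\,\omega(x)$, there are $z^*\in K^+$ and $k\in K$ such that, with $y:=f(x)+k$,
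$$\langle z^*,k\rangle=0,\qquad\|z^*-y^*\|\le\alpha,\qquad\|y\|<\alpha\omega(x).$$
Choose $u^*\in B_{X^*}$ with $\langle u^*,x\rangle=\|x\|$. For $v\in B_Y$ and small $t>0$, the map
$$g_t(u):=-\frac{\theta+\langle u^*,u\rangle}{\omega(x)}\,(y+tv)$$
belongs to $\mathscr A_\theta(\alpha)$, and $f(x)+g_t(x)=-k-tv$. So there is $x_t\in S(f+g_t)$ with $\|x_t-x\|\le\kappa t$. Applying $z^*$ gives
$$\langle z^*,f(x_t)-f(x)\rangle+\langle z^*,g_t(x_t)-g_t(x)\rangle\le t\langle z^*,v\rangle .$$
By (2.2), the left side is at least $-\kappa t(s_\Sigma(z^*)+\alpha\|z^*\|)$ for small $t$. As $v\in B_Y$ is arbitrary, $(1-\kappa\alpha)\|z^*\|\le\kappa s_\Sigma(z^*)$. Hence
$$(1-\kappa\alpha)(1-\alpha)\le\kappa(s_\Sigma(y^*)+L\alpha).$$
Taking the infimum over active triples and letting $\varepsilon\downarrow0$ yields $\sigma_\theta\ge1/\kappa$.

Thus both limits in (3.5) are at least the maximum on the right. This settles the cases $S(f)=\emptyset$ and $\sigma_\theta=0$. From now on assume $S(f)\neq\emptyset$ and $\sigma_\theta>0$.

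*Step 2: points with small relative residual.* Fix $r\in(0,\sigma_\theta)$ and $\varepsilon>0$ with $\sigma_\theta(\varepsilon)>r$. Put $\eta:=\min\{r/2,\varepsilon/4\}$. Let $0<\delta<\min\{\eta,\sigma_\theta(\varepsilon)-r\}$ and $g\in\mathscr G_\theta(\delta)$, so that $\|g(\cdot)\|\le\delta\omega$. We claim that
$$\varphi_g(x)\le\eta\omega(x)\ \Longrightarrow\ d(x,S(f+g))\le\varphi_g(x)/r.\tag{3.6}$$
Suppose this fails at $x$, and take $\Sigma,\bar x,y^*$ from Lemma 3.1. Then $\omega(x)>0$ and $\|\bar x-x\|\le\omega(x)/2$, so $\omega(x)\le2\omega(\bar x)$. By (3.1),
$$\rho(f(\bar x))\le(2\eta+\delta)\omega(\bar x)<\varepsilon\omega(\bar x),\qquad\langle y^*,f(\bar x)\rangle>-\delta\omega(\bar x)>-\varepsilon\omega(\bar x).$$
Hence $(\Sigma,x',y^*)$ is $\varepsilon$-active for $x'\in\Sigma$ near $\bar x$. But $s_\Sigma(y^*)\le r+\delta<\sigma_\theta(\varepsilon)$, a contradiction.

*Step 3: $\kappa(f)$ is finite.* Fix $x_0\in S(f)$, taking $x_0=0$ if $0\in S(f)$. If $\varphi_0(x)>\eta\omega(x)$, then
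$$\|x\|\le\varphi_0(x)/\eta,\qquad\varphi_0(0)\le(1+L/\eta)\varphi_0(x).$$
Either $x_0=0$ or $\varphi_0(0)>0$. In both cases $d(x,S(f))\le\|x\|+\|x_0\|$ is at most a fixed multiple of $\varphi_0(x)$. The remaining points are covered by (3.6) with $g=0$.

*Step 4: the upper bound.* Let $\kappa_0>\kappa(f)$, let $g$ be as in Step 2, and suppose $\varphi_g(x)>\eta\omega(x)$. Choose $u\in S(f)$ with
$$\|x-u\|\le\kappa_0\varphi_0(x)\le\kappa_0(1+\delta/\eta)\varphi_g(x).$$
Since $\varphi_g(u)\le\delta\omega(u)$, (3.6) gives $d(u,S(f+g))\le\frac\delta r(\omega(x)+\|x-u\|)$. Adding these estimates, and using (3.6) for the other points, we obtain
$$\kappa(f+g)\le\max\Big\{\frac1r,\ \kappa_0\Big(1+\frac\delta r\Big)\Big(1+\frac\delta\eta\Big)+\frac\delta{r\eta}\Big\}.$$
Let $\delta\downarrow0$, and then $r\uparrow\sigma_\theta$ and $\kappa_0\downarrow\kappa(f)$. $\square$

We can now prove the main result.

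**Theorem 3.2.** *Let $f$ satisfy (1.1), let $K\neq Y$ be a closed convex cone, and let $\theta\in\{0,1\}$. The following statements are equivalent.*

*(i) $\sup_{g\in\mathscr A_\theta(\delta)}\kappa(f+g)<+\infty$ for some $\delta>0$.*

*(ii) $\sup_{g\in\mathscr G_\theta(\delta)}\kappa(f+g)<+\infty$ for some $\delta>0$.*

*(iii) $S(f)\ne\emptyset$, and every cell $\Sigma$ satisfies at least one of the following conditions:*

- *(a) $D_\Sigma=Y$;*
- *(b) $-f(\Sigma)\subset\operatorname{int}D_\Sigma$, and there are $c_1,R>0$ such that $d(f(x),-K)\ge c_1\|x\|$ for all $x\in\Sigma$ with $\|x\|\ge R$;*
- *(c) there is $c_2>0$ such that $d(f(x),-K)\ge c_2(\theta+\|x\|)$ for all $x\in\Sigma$.*

*Proof.* By Theorem 3.1, it suffices to show that $\sigma_\theta>0$ exactly when every cell satisfies (a), (b) or (c).

Suppose every cell does. There are finitely many cells, so we may fix $\Sigma$ and bound $s_\Sigma(y^*)$ away from zero on its $\varepsilon$-active triples for small $\varepsilon$. In case (a), Lemma 2.1 gives such a bound. In case (c), there are no such triples when $\varepsilon\le c_2$.

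In case (b), assume $R\ge1$ and $\varepsilon\le c_1/2$. Every $\varepsilon$-active triple $(\Sigma,x,y^*)$ then has $\|x\|<R$. Fix $x_0\in\Sigma$, and take $\lambda,c$ from (2.4) for $y=f(x_0)$. By (2.3),
$$c\le\lambda s_\Sigma(y^*)-\langle y^*,f(x_0)\rangle\le(\lambda+R+\|x_0\|)s_\Sigma(y^*)+\varepsilon(1+R).$$
This gives the required bound once $\varepsilon(1+R)\le c/2$. Hence $\sigma_\theta>0$.

Conversely, let $\sigma_\theta(\varepsilon)\ge\tau$ with $\varepsilon,\tau\in(0,+\infty)$. Suppose $\Sigma$ satisfies neither (a) nor (c). We prove (b).

Since (c) fails, there is $x_0\in\Sigma$ with $\rho(f(x_0))<c:=\varepsilon\omega(x_0)$. Each $y^*\in K_1^+$ therefore satisfies $s_\Sigma(y^*)\ge\tau$ or $\langle y^*,f(x_0)\rangle\le-c$. So (2.4) holds with $y=f(x_0)$ and $\lambda=(c+\|f(x_0)\|)/\tau$, and $-f(x_0)\in\operatorname{int}D_\Sigma$. By (2.3),
$$-f(\Sigma)\subset-f(x_0)+D_\Sigma\subset\operatorname{int}D_\Sigma .$$
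Since (a) fails, Lemma 2.1 gives $y^*\in K_1^+$ with $s_\Sigma(y^*)<\min\{\tau,\varepsilon/2\}$. For $x\in\Sigma$ of sufficiently large norm, (2.3) yields
$$\langle y^*,f(x)\rangle\ge-\|f(x_0)\|-\tfrac\varepsilon2\|x-x_0\|>-\varepsilon\omega(x).$$
The triple $(\Sigma,x,y^*)$ cannot be $\varepsilon$-active, so $\rho(f(x))\ge\varepsilon\|x\|$. This proves (b). $\square$

**Remark 3.1.** If $\operatorname{int}K\ne\emptyset$, then $\operatorname{int}D_\Sigma=\operatorname{int}K+\sum_iT_i(C_i(\Sigma))$. Fix any $x_0\in\Sigma$. Condition (a) and the first part of (b) then say, respectively, that the *linear* strict inequalities
$$\sum_{i\in I(\Sigma)}T_ih_i<_K0\qquad\text{and}\qquad f(x_0)+\sum_{i\in I(\Sigma)}T_ih_i<_K0$$
have solutions with $h_i\in C_i(\Sigma)$.

Let $\dim X<\infty$ and $i\in I(\Sigma)$. By compactness, the growth condition in (b) says that no nonzero $h\in(\operatorname{cl}\Sigma)^\infty$ satisfies $T_ih\le_K0$. For $\theta=1$, condition (c) says in addition that $S(f)\cap\operatorname{cl}\Sigma=\emptyset$. For $f=T-b$ one can use the single cell $X$, and solvability then excludes (c). Conditions (a) and (b) become the two alternatives of Theorem 1.1.

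**Remark 3.2.** The hypotheses of [13, Theorem 3.2] imply (b) for every cell. Indeed, let $u_i\in P_i$ and $r>0$ satisfy $f(u_i)+rB_Y\subset-K$, and let $x\in\Sigma\subset P_i$. Then
$$-f(x)=T_i(u_i-x)-f(u_i)\in\operatorname{int}D_\Sigma .$$
Moreover, $u_i+\frac r{r+\rho(f(x))}(x-u_i)$ lies in the bounded set $S(f)$, which gives the growth condition.

**Example 3.1.** Let $X=Y=\mathbb R$ and $K=\mathbb R_+$. Let $f$ interpolate $(0,-1)$, $(1,-2)$, $(2,2)$, $(3,1)$ linearly and have slope $1$ outside $[0,3]$. The cell $\{1\}$ satisfies only (b), and $\{3\}$ satisfies only (c). All other cells satisfy (a), and $(-\infty,0)$ satisfies only (a). So none of the three alternatives can be omitted. The error bound is stable, although $f$ is nonconvex, $S(f)$ is unbounded, and the piece $[3,+\infty)$ contains no solution.

We next allow an arbitrary $b$, as in [13, Theorem 3.1]. Put
$$\hat\gamma(f):=\min_\Sigma\ \inf_{y^*\in K_1^+}s_\Sigma(y^*).$$
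The question is now one of global metric regularity. In finite dimensions, formula (3.7) can be deduced from the classical derivative and coderivative criteria and Milyutin's perturbation theorem (see [17]). The rank-one construction in its proof is that of Dontchev, Lewis and Rockafellar [18]. Lemma 3.1 makes the argument available in all Banach spaces.

**Theorem 3.3.** *For every $t\ge0$,*
$$\sup_{\operatorname{lip}(g)\le t}\kappa(f+g)=\sup_{\substack{\|T\|\le t,\ \operatorname{rank}T\le1\\ b\in Y}}\kappa(f_{Tb})=\frac1{\max\{\hat\gamma(f)-t,\,0\}}.\tag{3.7}$$
*Moreover, $\hat\gamma(f)>0$ if and only if every cell satisfies (a). One has $\hat\gamma(f)\ge\min_i\gamma_i$, and $\hat\gamma(f)\ge\max_i\gamma_i$ if $f$ is $K$-convex.*

*Proof.* Suppose $\kappa(f-b)<\kappa<+\infty$ for all $b$. Let $x\in\Sigma$, $y^*\in K_1^+$ and $v\in B_Y$. Taking $b=f(x)+\tau v$ with $\tau>0$ gives $x_\tau$ such that $\|x_\tau-x\|\le\kappa\tau$ and $f(x_\tau)-f(x)\le_K\tau v$. For small $\tau$, (2.2) yields $-\kappa s_\Sigma(y^*)\le\langle y^*,v\rangle$. Thus $\kappa s_\Sigma(y^*)\ge1$, and
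$$\sup_{b\in Y}\kappa(f-b)\ge1/\hat\gamma(f).\tag{3.8}$$

Let $\beta$ be the infimum of $\|x^*\|$ over all $(\Sigma,y^*,x^*)$ satisfying (3.2) with $y^*\in K_1^+$. Clearly $\hat\gamma(f)\le\beta$. Lemma 3.1, applied with $r<\beta-\operatorname{lip}(g)$, shows that
$$\kappa(f+g)\le\frac1{\beta-\operatorname{lip}(g)}\quad\text{whenever }\operatorname{lip}(g)<\beta.$$
Comparison with (3.8) gives $\beta=\hat\gamma(f)$. This proves the upper bound in (3.7), and also the case $t=0$.

Let $0<t\le\beta$ and $\varepsilon\in(0,1)$. Choose a triple as above with $\|x^*\|<\beta+\varepsilon$, and $v\in B_Y$ with $\langle y^*,v\rangle>1-\varepsilon$. For $T:=-t\|x^*\|^{-1}\langle x^*,\cdot\rangle v$, inequality (3.2) gives
$$\hat\gamma(f+T)\le\|x^*\|-t\langle y^*,v\rangle<\beta-t+\varepsilon(1+t).$$
Apply (3.8) to $f+T$ and let $\varepsilon\downarrow0$. This proves (3.7) for $t\le\beta$. Larger $t$ follow by monotonicity.

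The criterion for $\hat\gamma(f)>0$ is Lemma 2.1. Finally, let $h\in P_i^\infty\cap B_X$ satisfy $T_ih+rB_Y\subset-K$, and let $y^*\in K_1^+$. Then $\langle y^*,T_ih\rangle\le-r$. If $\Sigma\subset P_i$, then $f'_\Sigma(h)=T_ih$, so $s_\Sigma(y^*)\ge r$. If $f$ is $K$-convex, then $\langle y^*,f(\cdot)\rangle$ is convex. For every cell $\Sigma$ and $x\in\Sigma$ we then have
$$\langle y^*,f'_\Sigma(h)\rangle\le\lim_{\tau\to+\infty}\tau^{-1}\langle y^*,f(x+\tau h)-f(x)\rangle=\langle y^*,T_ih\rangle\le-r .$$
Both comparisons follow. $\square$

For instance, $f(x)=\min\{x,2x\}$ with $K=\mathbb R_+$ has $\min_i\gamma_i=0$ but $\hat\gamma(f)=1$. Theorem 3.3 also shows that [13, Theorem 4.3] holds without polyhedrality of $K$, and with a constant independent of $(T,b)$.

## 4. Polyhedral Case

We now ask only that each perturbed inequality have some global error bound. Throughout this section,
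$$K=\{y:\langle y_l^*,y\rangle\ge0\ \ \forall l\in\overline{1q}\},\qquad\|y_l^*\|=1,\qquad\operatorname{int}K\ne\emptyset.$$

The recession function $f^\infty(h):=\lim_{t\to+\infty}f(th)/t$ is $L$-Lipschitz. It equals $T_i$ on $P_i^\infty$, and these cones cover $X$. By (H), $d(\cdot,P_i^\infty)$ is bounded on $P_i$. Therefore
$$M:=\sup_{x\in X}\|f(x)-f^\infty(x)\|<+\infty .$$

A *cell at infinity* is a maximal nonempty set $\Gamma$ on which each $a_j^*$ has constant sign. Let $h\in\Gamma$ and $u\in X$. For large $t$, the point $u+th$ lies in a cell that depends only on $\Gamma$ and on the cell of $u$. If the resulting cell is contained in $P_i$, put $f^\Gamma(u):=T_iu-b_i$. Then $f^\infty(h)=T_ih$ and
$$f(u+th)=f^\Gamma(u)+tf^\infty(h)\quad\text{for all large }t.\tag{4.1}$$
So $f^\Gamma$ is well defined and affine on each cell, and $f^\infty$ agrees with a linear map on the polyhedral cone $\operatorname{cl}\Gamma$. From (4.1),
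$$f^\Gamma(u+sh)=f^\Gamma(u)+sf^\infty(h)\quad(h\in\Gamma,\ s\in\mathbb R).\tag{4.2}$$
Also, $(f_{Tb})^\infty=f^\infty+T$ and $(f_{Tb})^\Gamma=f^\Gamma+T-b$. Write
$$\Lambda(h):=\{l\in\overline{1q}:\langle y_l^*,f^\infty(h)\rangle=0\}.$$

The following lemma is a form of Gowda's recession criterion [10]; see also [11, 12]. We include a proof in the present setting.

**Lemma 4.1.** *One has $\kappa(f)<+\infty$ if and only if $S(f)\ne\emptyset$ and, for every cell at infinity $\Gamma$ and every $h\in\Gamma\setminus\{0\}$ with $f^\infty(h)\le_K0$, the following system has a solution $u$:*
$$\langle y_l^*,f^\Gamma(u)\rangle\le0\quad\forall l\in\Lambda(h).\tag{4.3}$$

*Proof.* Put $S_i:=S(f)\cap P_i$, which is a polyhedron, and $Z:=S(f^\infty)$. For $h\in\Gamma\cap Z$, (4.1) shows that $u$ solves (4.3) exactly when $u+th\in S(f)$ for all large $t$. Hence (4.3) is solvable exactly when $h\in S_i^\infty$ for some nonempty $S_i$.

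Suppose $\kappa(f)<+\infty$, and let $h\in Z$. Since $\rho(f(th))\le M$, the distances $d(th,S(f))$ are bounded for $t\ge0$. So there are $i$, $t_n\to+\infty$ and $x_n\in S_i$ with $x_n/t_n\to h$. Thus $h\in S_i^\infty$.

Conversely, suppose the stated conditions hold. Then $Z$ is covered by the recession cones of the nonempty $S_i$, so $d(\cdot,S(f))$ is bounded on $Z$. For $x\in P_i$, apply (H) to the cone $\{h\in P_i^\infty:T_ih\le_K0\}\subset Z$. We obtain a constant $c$ with
$$d(x,S(f))\le c\,(1+\rho(f(x)))\quad\forall x\in X.\tag{4.4}$$
If $S_i\ne\emptyset$, then (H) gives an error bound on $P_i$. If $S_i=\emptyset$, consider $\max\{0,\max_l\langle y_l^*,f(\cdot)\rangle\}$. By linear programming it attains its infimum on $P_i$, and this infimum is therefore positive. So $\rho\circ f$ is bounded away from zero on $P_i$, and (4.4) gives an error bound there. $\square$

We say that $f$ satisfies the *extended Slater condition* if $f(u)<_K0$ is solvable and, for every cell at infinity $\Gamma$ and every $h\in(\operatorname{cl}\Gamma)\setminus\{0\}$ with $f^\infty(h)\le_K0$, the system
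$$\langle y_l^*,f^\Gamma(u)\rangle<0\quad\forall l\in\Lambda(h)\tag{4.5}$$
is solvable. Only finitely many systems occur.

The definition also applies to $f^\infty$, whose pieces $P_i^\infty$ give the same cells at infinity. By (4.1), $(f^\infty)^\Gamma$ is positively homogeneous and
$$\|f^\Gamma(u)-(f^\infty)^\Gamma(u)\|\le M\quad\forall u\in X.\tag{4.6}$$

**Theorem 4.1.** *Let $f$ satisfy (1.1), and let $K$ be polyhedral with nonempty interior.*

*(i) There is $\delta>0$ such that $\kappa(f_{Tb})<+\infty$ whenever $\|T\|+\|b\|<\delta$ if and only if $f$ satisfies the extended Slater condition.*

*(ii) There is $\delta>0$ such that $\kappa(f_{Tb})<+\infty$ whenever $\|T\|<\delta$ and $b\in Y$ if and only if $f^\infty$ satisfies the extended Slater condition.*

*Proof. Necessity.* Fix $e\in Y$ with $\langle y_l^*,e\rangle\ge1$ for all $l$. Choose $\lambda>0$ such that $\kappa(f+T+\lambda e)<+\infty$ for all $T$ near $0$. In (i) we take $\lambda$ small, and in (ii) we take $\lambda>M$. The choice $T=0$ gives $u_0$ with $\langle y_l^*,f(u_0)\rangle\le-\lambda$ for all $l$.

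Let $h\in\operatorname{cl}\Gamma$ be a unit vector with $f^\infty(h)\le_K0$. Take a unit vector $h'\in\Gamma$ close to $h$, and $h^*\in B_{X^*}$ with $\langle h^*,h'\rangle=1$. Define
$$T:=\langle h^*,\cdot\rangle\big(f^\infty(h)-f^\infty(h')\big).$$
Then $\|T\|\le L\|h-h'\|$ and $(f^\infty+T)(h')=f^\infty(h)$. Lemma 4.1, applied to $f+T+\lambda e$ and $h'$, gives $u'$ with
$$\langle y_l^*,f^\Gamma(u')+Tu'\rangle\le-\lambda\quad\forall l\in\Lambda(h).$$
Put $u:=u'-\langle h^*,u'\rangle h'$. By (4.2),
$$f^\Gamma(u)=f^\Gamma(u')+Tu'-\langle h^*,u'\rangle f^\infty(h).$$
Hence $\langle y_l^*,f^\Gamma(u)\rangle\le-\lambda$ for $l\in\Lambda(h)$. This proves necessity in (i). In (ii), since $\lambda>M$, the definition of $M$ and (4.6) show that $u_0$ and $u$ are also strict solutions of the corresponding systems for $f^\infty$.

*Sufficiency.* For a cell at infinity $\Gamma$ and a set $\Lambda\subset\overline{1q}$, consider the polyhedral cone
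$$Z(\Gamma,\Lambda):=\{h\in\operatorname{cl}\Gamma:\ f^\infty(h)\le_K0,\ \langle y_l^*,f^\infty(h)\rangle=0\ \ \forall l\in\Lambda\}.$$
Call $(\Gamma,\Lambda)$ *relevant* if $Z(\Gamma,\Lambda)\ne\{0\}$. Let $c>0$ be a constant in (H) that is valid for all these finitely many systems.

Suppose $\|T\|<1/c$, $h\in\Gamma\setminus\{0\}$ and $f^\infty(h)+Th\le_K0$. Put $\Lambda:=\{l:\langle y_l^*,f^\infty(h)+Th\rangle=0\}$. Then $h$ violates the system defining $Z(\Gamma,\Lambda)$ by at most $\|T\|\|h\|$, so
$$d(h,Z(\Gamma,\Lambda))\le c\|T\|\|h\|<\|h\|.$$
Thus $(\Gamma,\Lambda)$ is relevant. By Lemma 4.1, $\kappa(f_{Tb})<+\infty$ as soon as $S(f_{Tb})\ne\emptyset$ and, for every relevant pair, the system
$$\langle y_l^*,f^\Gamma(u)+Tu-b\rangle\le0\quad\forall l\in\Lambda\tag{4.7}$$
is solvable.

For a relevant pair, $\Lambda\subset\Lambda(\bar h)$ for some nonzero $\bar h\in Z(\Gamma,\Lambda)$. In (i), the extended Slater condition therefore gives a strict solution of (4.7) for $(T,b)=(0,0)$. Fix one for each relevant pair, together with a strict solution of (PLCIE). These finitely many points remain solutions for all small $(T,b)$, which proves (i).

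In (ii), choose the corresponding strict solutions for $f^\infty$. They remain strict after any sufficiently small $T$ is added. Let $b\in Y$. By homogeneity, the definition of $M$ and (4.6), sufficiently large positive multiples of these points solve $f_{Tb}(u)\le_K0$ and the systems (4.7), respectively. $\square$

The next example shows that $\operatorname{cl}\Gamma$ cannot be replaced by $\Gamma$ in the extended Slater condition.

**Example 4.1.** Let $X=Y=\mathbb R^2$, $K=\mathbb R^2_+$, and
$$f(x_1,x_2)=\begin{cases}(x_2-1,\,-x_2-1),&x_2\le1,\\(2x_2-2,\,x_2-3),&1\le x_2\le2,\\(x_2,\,1-x_2),&x_2\ge2.\end{cases}$$
Then $f(0)<_K0$ and $f^\infty(h)=(h_2,-h_2)$. The solutions of $f^\infty(h)\le_K0$ form the cell at infinity $\Gamma_0=\{h_2=0\}$, and $f^{\Gamma_0}=f$. By Lemma 4.1, $\kappa(f-b)<+\infty$ for all small $b$.

For $\Gamma=\{h_2>0\}$, however, $f^\Gamma(u)=(u_2,1-u_2)$. So (4.5) is unsolvable for $h=(1,0)\in\operatorname{cl}\Gamma$. Explicitly, let $Tx=(-\varepsilon x_1,\varepsilon x_1)$ with $\varepsilon>0$. The set $S(f+T)$ misses $\{x_2\ge2\}$, while $(f+T)(s,\varepsilon s)=(0,1)$ for all large $s$. Hence $\kappa(f+T)=+\infty$.

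Finally, the properties characterized in Theorems 3.2 and 4.1(i) are different.

**Example 4.2.** Let $X=Y=\mathbb R$, $K=\mathbb R_+$ and $f(x)=\min\{x,-1\}$. The extended Slater condition holds, because $\Lambda(h)=\emptyset$ for $h<0$ and $f^{(0,+\infty)}\equiv-1$. The cell $(-1,+\infty)$ satisfies none of (a), (b), (c). Thus every small affine perturbation has a global error bound, but there is no common constant.
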